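\documentclass{elsarticle}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A short proof of a corrected second-order maximum principle for weakly singular Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the second-order condition of Gasimov and Mahmudov for singular optimal controls of Volterra equations with kernel $(t-s)^{\alpha-1}$. The control set is convex, and the controls and the free term lie in $L^p$ with $p>1/\alpha$. The proof rests on one contraction estimate and one exact identity for the cost. We add one hypothesis: the Hamiltonian is $C^2$, and its Hessian in the state has an integrable bound near the optimal trajectory. An example shows that the condition is false without this bound. The adjoint function lies in $L^{p/(p-1)}$ if $p>2/\alpha$, and a second example shows that this can fail for $p\le 2/\alpha$.
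\end{abstract}

\begin{keyword}
Weakly singular Volterra equation, singular control, second-order necessary condition, increment formula.
\end{keyword}

\end{frontmatter}

\section{Introduction.}

Let $0<\alpha<1$ and consider the state equation
\begin{align}\label{state}
y(t)=\eta(t)+\int_0^t\frac{f(t,s,y(s),u(s))}{(t-s)^{1-\alpha}}\,ds,\qquad t\in[0,T].
\end{align}
The state $y(\cdot)$ has values in $\R^n$, and the control $u(\cdot)$ has values in a convex set $U\subset\R^d$. Given instants $0\le t_1<\dots<t_m\le T$, the problem is to minimize
\begin{align}\label{cost}
J(u(\cdot))=\int_0^T g(t,y(t),u(t))\,dt+\sum_{i=1}^m h^i(y(t_i)).
\end{align}

Equations of this kind model systems with memory and include Caputo fractional differential equations. The first-order maximum principle is due to Lin and Yong \cite{ly}, and Moon \cite{moon} treated terminal state constraints. Second-order conditions are given in \cite{am,bvd} for nonsingular Volterra equations and in \cite{ym} for Caputo equations. For the problem \eqref{state}--\eqref{cost}, such a condition was stated by Gasimov and Mahmudov \cite[Theorem~2.1]{gm}. Their argument, the only one we know for this problem, takes a singular Gronwall inequality and a resolvent formula from \cite{ly}. It expands the state to second order in three stages, inserts the result into an expansion of the cost, and then removes the second variation of the state by duality.

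Our aim is a simpler proof. A single fixed point gives the existence of the perturbed state, its distance from the optimal state, and its derivative. An exact identity then writes the increment of the cost as the integral of a Taylor remainder of the Hamiltonian. No Gronwall inequality and no second variation of the state occur, and we quote no result on integral equations. The printed statement in \cite{gm} needs corrections, which are listed in Remark~\ref{compare} and justified by examples at the end.

The individual devices are classical. The exact identity is an instance of the increment method, which goes back to Rozonoer \cite{roz}; see \cite{mk} for its use with Volterra-type equations and \cite{bvd} for the corresponding Lagrangian computation. The exponential weight is due to Bielecki \cite{bie} and was applied to controlled Volterra equations in \cite{maj}. Carrying a parameter through a contraction and truncating a variation are also standard. What we contribute is their combination into a short argument that allows singular kernels, unbounded states and controls, and data that are only measurable in time.

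\section{Main Result.}

Fix $p\in(1/\alpha,\infty)$, and put $p'=p/(p-1)$ and $\Delta=\{(t,s):0\le s<t\le T\}$. Measurable means Borel, and gradients are row vectors. Derivatives in $u$ are taken within the affine hull of $U$ and are one-sided at its relative boundary.

\smallskip
$\bullet$ (A1): The map $f:\Delta\times\R^n\times U\to\R^n$ is measurable in $(t,s)$ and $C^2$ in $(y,u)$, and for some $L>0$
\begin{align*}
|f|+|f_y|+|f_u|\le L(1+|y|+|u|).
\end{align*}

$\bullet$ (A2): The functions $h^i$ are $C^2$. The map $g:[0,T]\times\R^n\times U\to\R$ is measurable in $t$ and $C^2$ in $(y,u)$, and
\begin{align*}
|g|+|g_y|+|g_u|\le L(1+|y|+|u|).
\end{align*}

Let $U^p[0,T]$ be the set of $U$-valued functions in $L^p$. An optimal pair minimizes \eqref{cost} among the solutions $(y,u)\in L^p\times U^p[0,T]$ of \eqref{state}. By H\"older's inequality, the integral in \eqref{state} converges for every $t$ and is bounded. We may therefore take \eqref{state} to hold everywhere, and this defines $y(t_i)$.

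Write $x=(y,u)$, and let $x^*=(y^*,u^*)$ be an optimal pair. Put
\begin{align*}
F(t,s,x)=\frac{f(t,s,x)}{(t-s)^{1-\alpha}},\qquad A(t,s)=F_y(t,s,x^*(s)),\qquad B(t,s)=F_u(t,s,x^*(s)).
\end{align*}
Kernels on $\Delta$ are extended by zero to $s\ge t$. The adjoint equation and the Hamiltonian are
\begin{align}
\psi(s)&=\int_s^T\psi(t)A(t,s)\,dt-b(s),\qquad b(s)=g_y(s,x^*(s))+\sum_{i=1}^m h^i_y(y^*(t_i))A(t_i,s),\label{adj}\\
H(s,x)&=\int_s^T\psi(t)F(t,s,x)\,dt-g(s,x)-\sum_{i=1}^m h^i_y(y^*(t_i))F(t_i,s,x).\label{ham}
\end{align}
We write $H_u(t)$ for $H_u(t,x^*(t))$, and likewise for the other derivatives. The kernels in the second-order condition are
\begin{align}
Q&=\sum_{j\ge0}Q_j,\qquad Q_0=B,\qquad Q_{j+1}(t,s)=\int_s^tA(t,\tau)Q_j(\tau,s)\,d\tau,\label{Q}\\
M(\tau,s)&=\int_{\max\{\tau,s\}}^TQ(t,\tau)^{\top}H_{yy}(t)Q(t,s)\,dt-\sum_{i=1}^mQ(t_i,\tau)^{\top}h^i_{yy}(y^*(t_i))Q(t_i,s).\label{M}
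\end{align}
As in \cite{gm}, $Q$ represents the solution of the linearized equation; see \eqref{rep}. Our last assumption is the following, and Remark~\ref{check} derives it from conditions on $f$ and $g$.

\smallskip
$\bullet$ (A3): There are $\rho\in(0,1]$ and $\Lambda\in L^1(0,T)$ such that, for a.e.\ $t$, the function $H(t,\cdot)$ is $C^2$ and
\begin{align*}
|H_{yy}(t,y,u^*(t))|\le\Lambda(t)\quad\text{whenever }|y-y^*(t)|\le\rho.
\end{align*}

\begin{definition}
The control $u^*$ is \emph{singular} if $H_u(t)=0$ for a.e.\ $t\in[0,T]$.
\end{definition}

\begin{theorem}\label{main}
Assume (A1) and (A2), with $U$ convex and $p>1/\alpha$. Let $\eta\in L^p(0,T;\R^n)$ be continuous at each $t_i$, and let $(y^*,u^*)$ be an optimal pair.

(i) Equation \eqref{adj} has a unique solution $\psi\in L^1$. It lies in $L^{p'}$ if $b\in L^{p'}$ and $|f_y(t,s,x^*(s))|\le\ell_0(s)$ for some $\ell_0\in L^{\max\{p,p'\}}$. Both conditions hold if $p>2/\alpha$, and also if $f_y$ and $g_y$ are bounded.

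(ii) If (A3) holds and $u^*$ is singular, then
\begin{align}\label{ineq}
\int_0^Tv(t)^{\top}H_{uu}(t)v(t)\,dt&+\int_0^T\!\!\int_0^Tv(\tau)^{\top}M(\tau,s)v(s)\,ds\,d\tau\nonumber\\
&+2\int_0^T\!\!\int_0^tv(t)^{\top}H_{uy}(t)Q(t,s)v(s)\,ds\,dt\le0
\end{align}
for every $v=u-u^*$ with $u\in U^p[0,T]$ for which these three Lebesgue integrals exist and are finite.
\end{theorem}

\begin{remark}\label{compare}
We compare this with the arXiv version of \cite{gm}. Convexity of $U$, smoothness of $h^i$, the condition $p>1/\alpha$ and singularity of $u^*$ are used in the proof there, although the statement omits them. We have supplied the missing exponent in the space for $\eta$. We have also corrected the time arguments of $f$ in \eqref{adj} and \eqref{ham}, which as printed fall outside $\Delta$.

Two changes are substantive. First, (A3) is added. Its smoothness part gives a meaning to the derivatives in \eqref{ineq}, and without its bound \eqref{ineq} is false (Example~\ref{ex1}). Second, \cite{gm} asserts $\psi\in L^{p'}$ without restriction, which is false for every $p\in(1/\alpha,2/\alpha]$ (Example~\ref{ex2}). Part (ii) holds for all $p>1/\alpha$.
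\end{remark}

The following lemma is all that we need about the singular kernel.

\begin{lemma}\label{lem}
Let $1/\alpha<r<\infty$, $0\le\ell\in L^r(0,T)$, and $k(t,s)=\ell(s)(t-s)^{\alpha-1}$ on $\Delta$. There is $\lambda>0$ such that
\begin{align}\label{half}
\int_0^tk(t,s)e^{\lambda s}\,ds\le\tfrac12e^{\lambda t},\qquad t\in[0,T],
\end{align}
and such that, for $1\le q\le r$, the operator $\varphi\mapsto\int_0^T\varphi(t)k(t,\cdot)\,dt$ has norm at most $\frac12$ on $L^q$ equipped with the norm $\|e^{\lambda\cdot}\varphi\|_q$.
\end{lemma}

\begin{proof}
Put $\kappa(t)=t^{\alpha-1}e^{-\lambda t}$ on $(0,T)$ and $r'=r/(r-1)$. Since $(1-\alpha)r'<1$, dominated convergence gives $\|\ell\|_r\|\kappa\|_{r'}\le\frac12$ for large $\lambda$. Then \eqref{half} is H\"older's inequality. Moreover,
\begin{align*}
e^{\lambda s}\Big|\int_s^T\varphi(t)k(t,s)\,dt\Big|\le\ell(s)\int_s^T\kappa(t-s)e^{\lambda t}|\varphi(t)|\,dt.
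\end{align*}
By the inequalities of H\"older and Young, the right side has $L^q$ norm at most $\|\ell\|_r\|\kappa\|_{r'}\|e^{\lambda\cdot}\varphi\|_q$.
\end{proof}

In particular, a control has at most one state. Indeed, two states $y_1,y_2$ have a bounded difference, and \eqref{half} with $\ell=L(1+|y_1|+|y_2|+|u|)$ shows that $\sup_te^{-\lambda t}|y_1(t)-y_2(t)|$ is at most half of itself.

\subsection{Proof of the theorem.}

Take $k$ and $\lambda$ from Lemma~\ref{lem} with $r=p$ and $\ell=L(3+|y^*|+|u^*|)$. By (A1),
\begin{align}\label{dom}
|F_y(t,s,y,u)|+|F_u(t,s,y,u)|\le k(t,s)\quad\text{if }|y-y^*(s)|\le1,\ |u-u^*(s)|\le1.
\end{align}

\emph{Step 1. The adjoint equation.} We have $|b(s)|\le C\ell(s)\big(1+\sum_{t_i>s}(t_i-s)^{\alpha-1}\big)$ for a constant $C$. The last factor is in $L^{p'}$, so $b\in L^1$. By Lemma~\ref{lem}, the right side of \eqref{adj} is a contraction on $L^1$, which gives existence and uniqueness. Under the two conditions in (i), it is also a contraction on $L^{p'}$, by the lemma applied to $\ell_0$.

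If $p>2/\alpha$, the last factor is in $L^{p/(p-2)}$. Hence $b\in L^{p'}$, and we can take $\ell_0=\ell$ because $p'<p$. If $f_y$ and $g_y$ are bounded, a constant replaces $\ell$ in the bound for $b$ and serves as $\ell_0$. This proves (i).

\smallskip
\emph{Step 2. Truncation.} Let $v$ be as in (ii). The function
\begin{align*}
c(t)=|v(t)|+\max\big\{|H_{xx}(t,y^*(t)+\xi,u^*(t)+\theta v(t))|:\ |\xi|\le1,\ 0\le\theta\le1\big\}
\end{align*}
is measurable and finite a.e. The control $u^*+v1_{\{c\le N\}}$ belongs to $U^p[0,T]$. By dominated convergence, it suffices to prove \eqref{ineq} for $v1_{\{c\le N\}}$ with $N\ge1$ fixed, and we now call this function $v$. Then $|v|\le N$. Using the definition of $c$ where $c\le N$, and (A3) elsewhere, we get for a.e.\ $t$
\begin{align}\label{hess}
\big|w^{\top}H_{xx}(t,x^*(t)+\theta w)\,w\big|\le(N+\Lambda(t))|w|^2\quad\text{if }w=(\xi,v(t)),\ 0\le\theta\le1,\ \theta|\xi|\le\rho.
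\end{align}

\emph{Step 3. The perturbed state.} Put $\delta_0=\rho e^{-\lambda T}/N$. Let $Z$ be the set of functions $z:[0,T]\times[0,\delta_0]\to\R^n$ that are measurable in $t$, continuous in $\delta$ for every $t$, and satisfy $|z(t,\delta)|\le Ne^{\lambda t}$. It is complete for the norm $\sup_{t,\delta}e^{-\lambda t}|z(t,\delta)|$. For $z\in Z$ write $w_\delta(s)=(z(s,\delta),v(s))$, and define
\begin{align*}
(\Phi z)(t,\delta)=\int_0^t\!\!\int_0^1F_x\big(t,s,x^*(s)+\theta\delta w_\delta(s)\big)w_\delta(s)\,d\theta\,ds.
\end{align*}
By \eqref{dom}, the integrand is bounded by $Nk(t,s)e^{\lambda s}$. Thus $\Phi z\in Z$, by \eqref{half} and dominated convergence. The inner integral equals
\begin{align*}
\frac{F(t,s,x^*(s)+\delta w_\delta(s))-F(t,s,x^*(s))}{\delta}\ \text{ if }\delta>0,\qquad A(t,s)z(s,0)+B(t,s)v(s)\ \text{ if }\delta=0.
\end{align*}
In both cases it is Lipschitz in $z(s,\delta)$ with constant $k(t,s)$. By \eqref{half}, $\Phi$ is a contraction. Let $z$ be its fixed point.

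For $\delta>0$, the equation $z=\Phi z$ says that $x^\delta=(y^\delta,u^\delta)=x^*+\delta w_\delta$ solves \eqref{state}. Here $u^\delta\in U^p[0,T]$ by convexity. For $\delta=0$, it says that $Y=z(\cdot,0)$ solves the linearized equation
\begin{align*}
Y(t)=\int_0^t\big(A(t,s)Y(s)+B(t,s)v(s)\big)\,ds.
\end{align*}
Iterate this equation. By \eqref{half} and induction, $\int_0^t|Q_j(t,s)|\,ds\le2^{-j-1}e^{\lambda t}$, and the term in which $A$ acts $j$ times on $Y$ is at most $2^{-j}Ne^{\lambda t}$. Hence, for every $t$, the series \eqref{Q} converges in $L^1(0,t)$, and
\begin{align}\label{rep}
Y(t)=\int_0^tQ(t,s)v(s)\,ds,\qquad\int_0^t|Q(t,s)|\,ds\le e^{\lambda T}.
\end{align}

\emph{Step 4. The increment of the cost.} Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at each $t_i$. At these finitely many points redefine
\begin{align*}
g(t_i,y,u)=h^i(y),\qquad H(t_i,y,u)=-h^i(y),\qquad\psi(t_i)=-h^i_y(y^*(t_i)).
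\end{align*}
Then $J=\int g\,d\mu$. The sum $H+g$ vanishes at each $t_i$, and by \eqref{ham} it equals $\int\psi(t)F(t,s,x)\,d\mu(t)$ at almost every other $s$. By \eqref{half},
\begin{align}\label{fub}
\int_0^T\!\!\int|\psi(t)|\,k(t,s)\,d\mu(t)\,ds<\infty.
\end{align}
In view of \eqref{dom}, we may differentiate $H$ once under the integral sign. So \eqref{adj} says that $\psi(t)=H_y(t)$ for $\mu$-a.e.\ $t$.

Subtract the state equations for $x^\delta$ and $x^*$, multiply by $\psi(t)$, and integrate against $\mu$. Fubini's theorem applies by \eqref{dom} and \eqref{fub}, and gives
\begin{align*}
\int\psi\,(y^\delta-y^*)\,d\mu=\int\big[(H+g)(t,x^\delta(t))-(H+g)(t,x^*(t))\big]\,d\mu(t).
\end{align*}
Equivalently,
\begin{align}\label{incr}
J(u^\delta)-J(u^*)=-\int\big[H(t,x^\delta(t))-H(t,x^*(t))-H_y(t)(y^\delta(t)-y^*(t))\big]\,d\mu(t).
\end{align}
The left side is nonnegative. Since $H_u(t)v(t)=0$, the bracket is the remainder in the first-order Taylor formula for $H(t,\cdot)$. Dividing by $\delta^2$, we obtain
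\begin{align*}
\int\!\!\int_0^1(1-\theta)\,w_\delta(t)^{\top}H_{xx}\big(t,x^*(t)+\theta\delta w_\delta(t)\big)w_\delta(t)\,d\theta\,d\mu(t)\le0.
\end{align*}
Let $\delta\downarrow0$. Because $z\in Z$, the functions $w_\delta$ are uniformly bounded and converge to $(Y,v)$ at every point. We pass to the limit by \eqref{hess} and dominated convergence, and by continuity of $h^i_{yy}$ at the atoms:
\begin{align*}
\int\big(v^{\top}H_{uu}v+Y^{\top}H_{yy}Y+2v^{\top}H_{uy}Y\big)\,d\mu\le0.
\end{align*}
Now insert \eqref{rep}. The matrices $H_{uu}$ and $H_{uy}$ vanish at the atoms, and \eqref{M} reads $M(\tau,s)=\int Q(t,\tau)^{\top}H_{yy}(t)Q(t,s)\,d\mu(t)$. Fubini's theorem applies to the middle term by \eqref{rep}, since $v$ is bounded and $H_{yy}\in L^1(\mu)$. The result is \eqref{ineq}. \qed

\begin{remark}\label{check}
Suppose that $f_{xx}(t,s,x)$ is locally bounded in $x$, uniformly in $t$, for a.e.\ $s$, and that $|f_{yy}|+|g_{yy}|\le L(1+|y|+|u|)$. Then (A3) holds. Indeed, put
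\begin{align*}
\Psi(s)=\int_{(s,T]}|\psi(t)|(t-s)^{\alpha-1}\,d\mu(t).
\end{align*}
By \eqref{fub}, $\ell\Psi\in L^1$. So we can differentiate \eqref{ham} twice under the integral sign for a.e.\ $s$, and take $\rho=1$ and $\Lambda=\ell(1+\Psi)$. The growth bound is needed only for $u=u^*(s)$ and $|y-y^*(s)|\le1$. Hence (A3) also holds if the optimal pair is bounded and $f_{xx},g_{xx}$ are bounded on bounded sets.
\end{remark}

\begin{remark}
Singularity was used only through the equality $H_u(t)v(t)=0$ a.e., so (ii) holds for such directions at any optimal pair satisfying (A3). Some condition of this kind is needed. For $f=0$, $h^i=0$, $U=[0,1]$ and $g=u-u^2/2$, the control $u^*=0$ is optimal, but $Q=0$ and $H_{uu}=1$.
\end{remark}

\begin{example}\label{ex1}
\emph{The bound in (A3) cannot be omitted.} Let $n=m=1$, $t_1=T=2$, $U=[-1,1]$ and $\eta=0$. Choose a smooth even function $\phi\ge0$, not identically zero, supported in $\{1\le|r|\le2\}$. Put $\gamma=\int_0^1r\phi(1/r)\,dr>0$ and
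\begin{align*}
f=1_{\{s<1<t\}}(t-s)^{1-\alpha}u,\qquad g=1_{\{t>1\}}(t-1)\,\phi\Big(\frac{y}{t-1}\Big),\qquad h^1(y)=-\gamma y^2.
\end{align*}
Then (A1) and (A2) hold. For $t>1$ the state equals $a=\int_0^1u(s)\,ds\in[-1,1]$. Therefore
\begin{align*}
J(u)=\int_0^1\sigma\phi(a/\sigma)\,d\sigma-\gamma a^2=0,
\end{align*}
by the substitution $\sigma=|a|r$ when $a\ne0$. Thus $(y^*,u^*)=(0,0)$ is optimal. For this pair $\psi=0$ and $H=-g$. So $H(t,\cdot)$ is smooth, $u^*$ is singular, and $H_{xx}(t)=0$ a.e. However, $Q(t,s)=1_{\{s<1<t\}}$, so $M=2\gamma$ on $(0,1)^2$ and $M=0$ a.e.\ elsewhere. For $v=1$, the left side of \eqref{ineq} equals $2\gamma>0$.
\end{example}

\begin{example}\label{ex2}
\emph{The exponent $2/\alpha$ in (i) is sharp.} Let $1/\alpha<p\le2/\alpha$, $n=m=1$, $t_1=T=\frac12$ and $U=\R$. Take $\eta=0$, $f=u\sin y$, $g=0$ and $h^1(y)=y$. Then (A1) and (A2) hold. Every control has the state $y=0$ and is therefore optimal. Choose
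\begin{align*}
u^*(t)=(T-t)^{-\alpha/2}\,|\log(T-t)|^{-1/2}\in L^{2/\alpha}\subset L^p.
\end{align*}
Here $A\ge0$ and $b\ge0$, so successive approximation in \eqref{adj} gives
\begin{align*}
-\psi(t)\ge b(t)=(T-t)^{\alpha/2-1}\,|\log(T-t)|^{-1/2}.
\end{align*}
This function is not in $L^{2/(2-\alpha)}$, and $p'\ge2/(2-\alpha)$. Since the solution is unique in $L^1$, equation \eqref{adj} has no solution in $L^{p'}$.
\end{example}

\end{document}
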